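# The cost of accuracy in estimating query sizes from projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard algorithms for estimating the size of a query within relative error $\varepsilon$ repeat a basic step about $\varepsilon^{-2}$ times. We determine how many repetitions are needed when the step is a projection: it restricts each variable of an $r$-ary query to a set, and lists the values taken by $j<r$ of the variables. For fixed $r$ and a universe of size $n$, the answer is $\min(n^{r-j},\varepsilon^{-\alpha})$, up to powers of $\log n$. The exponent $\alpha$ is $2$ for $j=0$, it is $2-2/r$ for $j=1$, and it is $2-4/(r-j+2)$ for $j\ge2$. Thus the natural guess $2-2j/r$ is correct for $j\le2$ and false for every larger $j$. The lower bounds apply to algorithms that see the query only through projections. The upper bounds give ordinary running times. Every fixed acyclic conjunctive query with $r\ge2$ free variables can be estimated on databases of size $N$ in time $N\varepsilon^{-2+2/r}$, up to logarithmic factors. For tree-shaped regular path queries, $r$ can be replaced by the star size of the query.

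*Keywords:* Relational databases; Queries; Sampling; Approximate counting

## 1. Introduction

Let $[n]=\{1,\dots,n\}$, $n\ge2$, and let $R\subseteq[n]^r$ be the result of evaluating a query on a database. For $0<\varepsilon<1$, a probabilistic algorithm *estimates $|R|$ within $\varepsilon$* if its output $X$ satisfies

$$\mathrm{pr}\big(\,|X-|R||\le\varepsilon|R|\,\big)\ge 3/4 .$$

Higher confidence is obtained by taking the median of several runs. We regard $r$ and the query as fixed. The notation $\tilde O$ hides a power of the logarithm of $n$, or of the database size, and this power may depend on them.

Estimation is useful because $R$ can be far larger than the database. Its cost, however, grows quickly with the accuracy. Lynch [12] analyzed the adaptive sampling algorithm of Lipton and Naughton [11], and compared it with the algorithms of Haas and Swami [8] and Cohen [2]. He found that none of them dominates the others. All three have a worst-case cost proportional to $\varepsilon^{-2}$. The same factor appears in the later and very general theorem of Dell, Lapinskas and Meeks [3], which estimates $|R|$ from $\tilde O(\varepsilon^{-2})$ tests of whether $R$ meets a box $X_1\times\dots\times X_r$.

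Is this factor necessary? An evaluation procedure usually gives more than one bit. A graph search finds every vertex that can reach a given set. The semijoin algorithm of Yannakakis [15] finds every value of a variable that occurs in an answer to an acyclic query. Both take about the time needed to test for emptiness. This suggests the following definition.

A *$j$-projection* of $R$ is specified by sets $X_1,\dots,X_r\subseteq[n]$ and a set $I$ of $j$ coordinates. Its result is the $j$-ary relation

$$\{(x_i)_{i\in I} : x\in R\cap(X_1\times\dots\times X_r)\}.$$

A $0$-projection is an emptiness test. If the $X_i$ are singletons outside $I$ and equal to $[n]$ on $I$, the result is one of the partitions sampled in [12, Section 4]. A $j$-projection can simulate a projection of any smaller arity.

Our main result (Theorems 2.1 and 3.1) is that, for $0\le j<r$, the worst-case number of adaptively chosen $j$-projections needed to estimate $|R|$ within $\varepsilon$ is

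$$\min(n^{r-j},\varepsilon^{-\alpha}),\qquad 
\alpha=\frac{2(r-j)}{r-j+\min(j,2)}, \tag{1}$$

up to powers of $\log n$.

A single output variable is therefore enough to improve on $\varepsilon^{-2}$, for every relation of every arity. The term $\min(j,2)$ is less expected. A count of the information in a projection suggests the exponent $2-2j/r$, and this is attainable if an error of $\varepsilon n^r$ is allowed. For relative error it fails as soon as $j\ge3$. For example, if each projection omits just one variable and $n$ is large, then about $\varepsilon^{-2/3}$ projections are necessary and sufficient for every $r\ge3$.

Two cases of the upper bound have precedents. The case $j=0$ is the theorem of [3]. The case $r=2$, $j=1$ corresponds to a protocol of Woodruff and Zhang [14], which estimates the number of nonzero entries in a matrix product with $\tilde O(n/\varepsilon)$ bits of communication. They estimate every row roughly and then correct the total with a sample of exact rows. Rough estimation followed by a sampled correction also underlies the trace estimator of Meyer et al. [13].

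We use the same principle, but an $r$-ary relation has $n^{r-1}$ rows, and we cannot afford to visit them. Instead we estimate the size of a row by a *linear* combination of emptiness tests. The sum of these estimates over all rows is then a combination of sizes of relations of smaller arity, and the process can be repeated.

In Section 4 we obtain time $\tilde O(N\varepsilon^{-2+2/r})$ for acyclic conjunctive queries. For queries of general arity, the best earlier bound that we know with nearly linear dependence on $N$ is $\tilde O(N\varepsilon^{-2})$. It follows from [3] and [15]; see Focke et al. [6] for this use of [3]. We also treat recursive queries, including transitive closures of binary first-order formulas on structures of bounded degree, a case of a question raised in [12].

## 2. Sampling with corrections

Let $L=\lceil\log_2n\rceil$. We may assume $\varepsilon\ge n^{-r}/3$, since at that accuracy rounding gives $|R|$ exactly. All sample sizes below are then bounded by a power of $n$.

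A *combination* $F$ is a finite list of pairs $(c,P)$, called its members. The $c$ are nonzero rationals, and the $P$ are relations on a common set of at most $r$ coordinates. Its value and mass are

$$\mathrm{val}(F)=\sum_{(c,P)}c\,|P|,\qquad \|F\|=\sum_{(c,P)}|c|\,|P| .$$

We identify a relation $P$ with the list containing only $(1,P)$.

An *operator* is a formal sum $\Omega=\sum_l c_l\langle Y_l\rangle$, where $Y_l\subseteq[n]$. Applying it at coordinate $i$ gives the combination $\Omega_iF$ in which each $(c,P)$ is replaced by the pairs

$$\big(c\,c_l,\ (\exists x_i\in Y_l)\,P\big).$$

Coordinate $i$ disappears, and the others keep their names. The value of the result is linear in $\Omega$, and a term $\langle\emptyset\rangle$ contributes nothing. Operators at different coordinates commute. Every projection of $(\exists x_i\in Y)P$ is also a projection of $P$.

The operator $T=\sum_{a\in[n]}\langle\{a\}\rangle$ counts exactly: $\mathrm{val}(T_iF)=\mathrm{val}(F)$. We approximate it by an operator with few terms, using hashed prefixes in the manner of Flajolet and Martin [5]. Choose a uniformly random injection $h:[n]\to\{0,1\}^L$. For a binary word $w$, let $Y_w$ be the set of $a$ such that $h(a)$ begins with $w$. For $|w|<L$, put

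$$\beta_w=\langle Y_{w0}\rangle+\langle Y_{w1}\rangle-\langle Y_w\rangle .$$

By telescoping, $T=\langle[n]\rangle+\sum_{|w|<L}\beta_w$, apart from empty terms. For each $0\le\ell<L$, draw $k$ words $w_{\ell,1},\dots,w_{\ell,k}$ of length $\ell$, uniformly and independently. The *sketch of size $k$* and its *defect* are

$$Z=\langle[n]\rangle+\sum_{\ell<L}\frac{2^\ell}{k}\sum_{l=1}^k\beta_{w_{\ell,l}},\qquad D=T-Z .$$

The sketch has $3kL+1$ terms. Each coordinate $i$ receives its own independent sketch $Z_i$, with defect $D_i$. For a set $B$ of coordinates, $Z_B$ and $D_B$ denote the products over $i\in B$.

If $u$ assigns values to the coordinates of $P$ outside $B$, let $P_u\subseteq[n]^B$ be the corresponding partition of $P$. The definitions give

$$\mathrm{val}(D_BF)=\sum_{(c,P)}c\sum_u\mathrm{val}(D_BP_u). \tag{2}$$

**Lemma 2.1.** *For every fixed combination $F$, $\ \mathbf E\|Z_iF\|\le(2L+1)\|F\|$.*

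**Proof.** The size of $(\exists x_i\in Y)P$ is at most the number of $x\in P$ with $x_i\in Y$. So it suffices to bound, for a fixed $a\in[n]$, the expected total absolute coefficient of the terms of $Z$ that contain $a$. The first term contributes $1$. A random word $w$ of length $\ell$ has $a\in Y_w$ with probability $2^{-\ell}$, and then $a$ lies in two terms of $\beta_w$. Hence each length contributes $2$. □

**Lemma 2.2.** *If $|B|=b\le2$ and $S\subseteq[n]^B$, then*

$$\mathbf E\big[\mathrm{val}(D_BS)^2\big]\le (L/k)^b\,|S|^2 .$$

**Proof.** The case $b=0$ is trivial. Write $D=\sum_{|w|<L}g_w\beta_w$, where $g_w=1-2^{|w|}m_w/k$ and $m_w$ is the number of times $w$ was drawn. For a fixed function $f$ on words, $-\sum_wg_wf(w)$ is the sum of the independent variables $2^\ell f(w_{\ell,l})/k$, minus its mean. Bounding each variance by a second moment,

$$\mathbf E\Big[\Big(\sum_wg_wf(w)\Big)^2\Big]\le\frac1k\sum_w2^{|w|}f(w)^2. \tag{3}$$

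Say that distinct elements $a,a'$ *split at* $w$ if $w$ is the longest common prefix of $h(a)$ and $h(a')$. Let $\lambda(a,a')$ be its length. For $0\le\ell<L$, this length equals $\ell$ with probability $2^{L-\ell-1}/(2^L-1)\le2^{-\ell}$. Therefore

$$\mathbf E\big[2^{\lambda(a,a')}\big]\le L. \tag{4}$$

Let $b=1$, fix $h$, and put $f(w)=\mathrm{val}(\beta_wS)$. This is $1$ if two elements of $S$ split at $w$, and $0$ otherwise. The right side of (3) is thus at most $k^{-1}\sum2^{\lambda(a,a')}$, summed over pairs of distinct elements of $S$. Now apply (4).

Let $b=2$, fix both injections, and mark the data of the second coordinate with primes. Let $f(w,w')$ be the value obtained by applying $\beta_w$ to the first coordinate of $S$ and $\beta'_{w'}$ to the second. The box $Y_w\times Y'_{w'}$ is divided into a $2\times2$ array of cells. If it misses $S$, then $f(w,w')=0$. Otherwise,

$$f(w,w')=\#\text{occupied cells}-\#\text{occupied rows}-\#\text{occupied columns}+1 .$$

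This is $0$ for one cell, two adjacent cells, or three cells. It is $-1$ for two opposite cells and $1$ for four cells. So $|f|\le1$. Moreover, $f(w,w')\ne0$ implies that there are $x,y\in S$ such that $x_1,y_1$ split at $w$ and $x_2,y_2$ split at $w'$.

Applying (3) once in each coordinate, the conditional second moment of $\mathrm{val}(D_BS)=\sum g_wg'_{w'}f(w,w')$ is at most

$$\frac1{k^2}\sum_{w,w'}2^{|w|+|w'|}f(w,w')^2\le\frac1{k^2}\sum_{\substack{x,y\in S\\x_1\ne y_1,\ x_2\ne y_2}}2^{\lambda(x_1,y_1)}\,2^{\lambda'(x_2,y_2)} .$$

The two injections are independent, so (4) completes the proof. □

Next we need estimates of low accuracy. They could be taken from [3], but the sketch gives them directly. Put $\eta=1/(4(rL+1))$.

**Lemma 2.3.** *For $0<\delta\le1/2$, the size of a relation $P$ of arity $d\le r$ can be estimated with error $\eta|P|$ and failure probability $\delta$ using $\tilde O(\log(1/\delta))$ emptiness tests.*

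**Proof.** Let $F_0=P$ and $F_i=Z_iF_{i-1}$. The members of $F_d$ are nullary, so $\mathrm{val}(F_d)$ can be computed with $(3kL+1)^d$ emptiness tests. Also,

$$\mathrm{val}(F_{i-1})-\mathrm{val}(F_i)=\mathrm{val}(D_iF_{i-1}).$$

By (2) and Lemma 2.2, the expected absolute value of this difference is at most $\sqrt{L/k}\;\mathbf E\|F_{i-1}\|$. By Lemma 2.1,

$$\mathbf E\big|\,|P|-\mathrm{val}(F_d)\big|\le d(2L+1)^d\sqrt{L/k}\;|P| .$$

Some $k=\tilde O(1)$ makes this at most $\eta|P|/4$. Apply Markov's inequality, and take the median of $O(\log(1/\delta))$ runs. □

The next lemma is the correction step. Its error is the product of the small size of a defect and the usual sampling error.

**Lemma 2.4.** *Fix $\delta>0$. Let $F$ be a combination with $J$ members, and let $B$ be a set of $b\le2$ of its coordinates, with sketches of size $k$ chosen independently of $F$. Using $\tilde O(J+K)$ $b$-projections of the members, one can compute $X$ such that, with probability at least $1-2\delta$,*

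$$|X-\mathrm{val}(D_BF)|\le\|F\|\sqrt{\frac{2L^b}{\delta\,k^bK}} .$$

*The probability includes the choice of the sketches.*

**Proof.** We sample by self-reduction, as in Jerrum et al. [10], and record the probabilities used. First estimate the size of every member by Lemma 2.3. If all the estimates are zero, return $0$. Otherwise, repeat the following $K$ times.

1. Choose a member $(c,P)$ with probability proportional to $|c|$ times its estimated size.
2. Choose a tuple $x\in P$ one bit at a time, using at most $rL$ bits. Each bit divides the current part of $P$ into two parts, each the intersection of $P$ with a box. Estimate both sizes afresh, and choose a part with probability proportional to its estimate.
3. Let $\rho$ be the product of the probabilities of the choices made in steps 1 and 2. Let $u$ be the part of $x$ outside $B$. Obtain $P_u$ by one $b$-projection, and put
$$\xi=\frac{c\cdot\mathrm{val}(D_BP_u)}{\rho\,|P_u|}.$$

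Return the average $X$ of the $K$ values $\xi$. If a failed estimate makes some step undefined, return $0$.

Lemma 2.3 is used at most $J+2rLK$ times, always with fresh randomness. Give each use failure probability $\delta/(J+2rLK)$. For the analysis, replace every failed estimate by the true size. This changes the run with probability at most $\delta$. In the modified process the case $\|F\|=0$ is trivial, so assume $\|F\|>0$.

Each choice now has at least $(1-\eta)/(1+\eta)\ge1-2\eta$ times the probability it would have with exact sizes. With exact sizes, the product would be $|c|/\|F\|$. Hence

$$\rho\ge(1-2\eta)^{rL+1}\frac{|c|}{\|F\|}\ge\frac{|c|}{2\|F\|}. \tag{5}$$

Condition on the first $J$ estimates and on the sketches at $B$. The $K$ repetitions are then independent. For each member and each tuple $x$ in it,

$$\mathbf E\big[\rho^{-1}\,\mathbf 1(\text{this member and }x\text{ are chosen})\big]=1 .$$

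Indeed, at every step the required choice has positive probability, and we divide by exactly that probability. A partition $P_u$ accounts for $|P_u|$ tuples, so (2) shows that $\xi$ has conditional mean $\mathrm{val}(D_BF)$. By (5), its conditional second moment is at most

$$2\|F\|\sum_{(c,P)}|c|\sum_{u:\,P_u\ne\emptyset}\frac{\mathrm{val}(D_BP_u)^2}{|P_u|}.$$

By Lemma 2.2, the expectation of this over the sketches is at most $2\|F\|^2(L/k)^b$. Thus

$$\mathbf E\big[(X-\mathrm{val}(D_BF))^2\big]\le2\|F\|^2(L/k)^b/K,$$

and Markov's inequality gives the lemma. □

Now fix $0\le j<r$, and put

$$t=r-j,\qquad b=\min(j,2).$$

Starting from $R$, apply the identity $\mathrm{val}(F)=\mathrm{val}(Z_iF)+\mathrm{val}(D_iF)$ at coordinates $i=1,2,\dots$ in turn. Stop expanding a term as soon as it contains $t$ sketches or $b$ defects. Since $t+b\le r$, we do not run out of coordinates. The result is

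$$|R|=\sum_{(A,B)\in\mathcal W}\mathrm{val}(D_BZ_AR). \tag{6}$$

Here $\mathcal W$ consists of at most $2^r$ pairs of disjoint sets of coordinates. Each pair has either $|A|=t$ and $|B|<b$, or $|A|<t$ and $|B|=b$. Expansions in products of differences are familiar from sparse grid and multi-index integration [9].

**Algorithm 1.**

choose independent sketches $Z_1,\dots,Z_r$ of size $k$
$X\leftarrow0$
**for each** $(A,B)\in\mathcal W$
  **if** $|A|=t$
    **then** obtain every member of $Z_AR$ by a $j$-projection
      $X\leftarrow X+\mathrm{val}(D_BZ_AR)$
    **else** add to $X$ the estimate of Lemma 2.4, with $F=Z_AR$ and $K=k^t$
**return** $X$

In the second branch the members of $Z_AR$ are not computed. Each is represented by the sets that define it.

**Theorem 2.1.** *For fixed $0\le j<r$, the size of any $R\subseteq[n]^r$ can be estimated within $\varepsilon$ using*

$$\tilde O\big(\min(n^t,\varepsilon^{-2t/(t+b)})\big)$$

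*$j$-projections. The additional time is $\tilde O(n^{\max(j,1)})$ times this bound.*

**Proof.** Fixing $t$ coordinates in all possible ways gives $|R|$ exactly with $n^t$ projections. For the other bound, run Algorithm 1 with $\delta=2^{-r}/12$. Each $Z_AR$ has at most $(3kL+1)^t$ members, so $\tilde O(k^t)$ projections are used.

The terms with $|A|=t$ are computed exactly. Consider any other term. By Lemma 2.1 and Markov's inequality, $\|Z_AR\|\le(2L+1)^r|R|/\delta$ with probability at least $1-\delta$. The sketches at $B$ are independent of $Z_AR$, so Lemma 2.4 applies. With probability at least $1-2^r\cdot3\delta=3/4$, all these bounds hold, and then

$$|X-|R||\le\frac{2^r(2L+1)^rL}{\delta}\sqrt{\frac2\delta}\;k^{-(t+b)/2}\,|R| .$$

Some $k=\tilde O(\varepsilon^{-2/(t+b)})$ makes this at most $\varepsilon|R|$.

The arguments of a projection can be written down in time $\tilde O(n)$. For a given $S\subseteq[n]^B$, we compute $\mathrm{val}(D_BS)$ in time $\tilde O(n^{|B|})$ by tabulating which products of sets $Y_w$ meet $S$, starting from the longest words. By (2), each explicitly known $j$-ary member is then handled in time $\tilde O(n^j)$. Finally, rounding each $\xi$ to $O(\log n)$ binary places has negligible effect on the error and keeps all numbers at $\tilde O(1)$ bits. □

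## 3. Comparison to other estimation algorithms

We now show that no algorithm based on $j$-projections does substantially better. We start from the standard bound for distinguishing two biased coins.

**Lemma 3.1.** *Let $H$ be an unknown subset of a set of $M\ge288$ elements. Suppose an algorithm asks membership questions and, for every $H$, estimates $|H|$ with error $\sqrt M$ and confidence $3/4$. Then on some run it receives at least $M/1024$ positive answers.*

**Proof.** We may assume that no question is repeated. Suppose that every run receives at most $g$ positive answers. Put $\theta=6/\sqrt M$, and let $H$ contain each element independently with probability $p$, where $p=1/2$ or $p=1/2+\theta$.

By Chebyshev's inequality, $||H|-pM|<2\sqrt M$ with probability at least $15/16$. So the output differs from $pM$ by less than $3\sqrt M$ with probability at least $11/16$. The two values of $pM$ differ by $6\sqrt M$. Hence the two distributions of runs have total variation distance at least $3/8$. By Pinsker's inequality, their relative entropy is at least $9/32$.

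When $p=1/2$, the expected number of questions is at most $2g$. Each question contributes $-\frac12\ln(1-4\theta^2)\le4\theta^2$ to the relative entropy, since $4\theta^2\le1/2$. The chain rule gives $9/32\le8g\theta^2=288g/M$. □

**Theorem 3.1.** *Fix $0\le j<r$. An algorithm that sees $R$ only through $j$-projections, and estimates $|R|$ within $\varepsilon$ for every $R\subseteq[n]^r$, must use*

$$\Omega\big(\min(n^t,\varepsilon^{-2t/(t+b)})\big)$$

*projections in the worst case.*

**Proof.** At least one projection is needed to tell whether $R$ is empty. We may therefore assume that $n$ and $1/\varepsilon$ exceed a constant depending on $r$.

Suppose first that $j\le2$, so that $t+b=r$. Let $q=\lfloor\min(n,\varepsilon^{-2/r})\rfloor$ and $M=q^r$, and let $R=H$ be an unknown subset of $[q]^r$. Then $\varepsilon|R|\le\sqrt M$. To simulate a projection, take each of the $q^j$ possible output tuples, and ask about its extensions in the box until one is found in $H$ or none remains. This produces at most $q^j$ positive answers. By Lemma 3.1, at least $q^{r-j}/1024$ projections are needed.

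Now suppose $j\ge3$. Choose a prime $q$ between one half of $\min(n,(r\varepsilon)^{-2/(t+2)})$ and that number. We may assume $q\ge\max(r,288)$. Identify $[q]$ with the field of $q$ elements, and consider the Reed–Solomon code

$$C=\{(f(1),\dots,f(r)) : f\text{ a polynomial of degree less than }t\}.$$

It has $M=q^t$ words, and the values in any $t$ coordinates determine exactly one of them. Let $G\subseteq[q]^r$ be the set of tuples that differ from some codeword in exactly one coordinate. Distinct codewords differ in at least $j+1$ coordinates, so $G\cap C=\emptyset$. For an unknown $H\subseteq C$, put

$$R=G\cup H .$$

Then $|R|\le rq^{t+1}$, and the choice of $q$ gives $\varepsilon|R|\le q^{t/2}=\sqrt M$. Since $|G|$ is known, the algorithm estimates $|H|$ with error $\sqrt M$.

Consider a projection onto $I$. We may assume that its sets $X_i$ are nonempty subsets of $[q]$. Suppose that $|X_i|\ge2$ for some $i\notin I$. Any codeword in the box can be changed in coordinate $i$ to a tuple of $G$ that is still in the box and has the same values on $I$. So the result does not depend on $H$.

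Otherwise, the $t$ sets $X_i$ with $i\notin I$ are singletons. The box then contains at most one codeword, and one membership question determines the result. By Lemma 3.1, at least $q^t/1024$ projections are needed. □

Theorems 2.1 and 3.1 together prove (1).

Lynch [12] also considers the weaker error bound $\varepsilon n^r$. The relation $G\cup H$ is sparse, and under that weaker bound the obstruction disappears.

**Theorem 3.2.** *For fixed $0\le j<r$, one can estimate $|R|$ with error $\varepsilon n^r$ and confidence $3/4$ using $O(\varepsilon^{-2+2j/r})$ $j$-projections.*

**Proof.** In place of the sketch, use $Z=(n/k)\sum_{l=1}^k\langle\{a_l\}\rangle$, where the $a_l$ are uniform and independent. Then $D=\sum_ag_a\langle\{a\}\rangle$, and the argument for (3) gives

$$\mathbf E\Big[\Big(\sum_a g_af(a)\Big)^2\Big]\le\frac nk\sum_a f(a)^2.$$

Applying this in each of $j$ coordinates gives $\mathbf E[\mathrm{val}(D_BS)^2]\le n^{2j}k^{-j}$ whenever $|B|=j$ and $S\subseteq[n]^B$.

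Form the expansion (6) with $j$ in place of $b$. A term with $|A|=t$ is computed exactly by $k^t$ projections. A term with $|B|=j$ is the mean of $n^t\,\mathrm{val}(D_BR_u)$ over a random $u$. The coordinates of $u$ in $A$ are drawn from their samples $a_1,\dots,a_k$, and the others are drawn from $[n]$. The average over $k^t$ choices of $u$ has mean square error at most $n^{2r}k^{-r}$. It suffices to take $k=O(\varepsilon^{-2/r})$. □

Theorem 3.1 does not restrict algorithms that use the internal structure of a query. For instance, Amossen et al. [1] estimate the composition of two binary relations in expected linear time when $\varepsilon>4|R|^{-1/4}$.

There is, however, an obstacle to any better bound of the form $N^{1+o(1)}\varepsilon^{-\gamma}$ that holds for all $\varepsilon$, where $N$ is the size of the database. Given a CNF formula on $v$ variables, divide the variables into $r\ge2$ nearly equal blocks. Let $E_i(x,y)$ mean that the assignment $x$ to block $i$ satisfies no literal of clause $y$. The answers to the acyclic query

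$$\exists y\,\big(E_1(x_1,y)\wedge\dots\wedge E_r(x_r,y)\big)$$

are the falsifying assignments. For polynomially many clauses, $N\le2^{v/r+o(v)}$.

If $\gamma<2-2/r$, then taking $\varepsilon=2^{-v/2}$ would count the satisfying assignments with error $2^{v/2}$ in time $2^{(1-\Omega(1))v}$. Exhaustive search and random sampling both take about $2^v$ steps for this task. We offer this only as evidence. The randomized strong exponential time hypothesis, applied with $\varepsilon=2^{-v}/3$, gives just $\gamma\ge1-1/r$.

## 4. Estimating queries

Theorem 2.1 gives a running time whenever projections can be computed quickly. A conjunctive query is *acyclic* if its atoms can be arranged in a tree so that the atoms containing any given variable form a subtree. Any of its variables may be existentially quantified.

**Theorem 4.1.** *Let $Q$ be a fixed union of acyclic conjunctive queries with $r\ge2$ free variables. On a database of size $N$, the number of distinct answers to $Q$ can be estimated within $\varepsilon$ in time $\tilde O(N\varepsilon^{-2+2/r})$.*

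**Proof.** We may take $n=O(N)$. To compute a $1$-projection of one conjunctive query, give each atom its own copy of its relation, and delete the tuples that violate a restriction $x_i\in X_i$. The algorithm of Yannakakis [15] then finds, in time $\tilde O(N)$, the tuples of each atom that extend to a satisfying assignment. The projection can be read from any atom containing the output variable. A projection of a union is the union of the projections. Apply Theorem 2.1 with $j=1$. □

### 4.1. Path queries

The correction step also applies to recursive queries, and it can use their shape. Let the database be a directed graph with $n$ vertices and $m$ labeled edges. A *tree query* has the nodes of a tree as its variables. Each edge of the tree is oriented and carries a regular language. It asserts that the values of its endpoints are joined by a walk whose label is in that language. Each variable may be restricted to a set of vertices. At least one variable is free, and those that are not free are existentially quantified.

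A $1$-projection of a tree query takes time $O(n+m)$. Root the tree at the output variable and compute the feasible values of each variable from the leaves upward. Each edge requires one search in the product of the graph with a finite automaton.

Cutting the tree at every free variable divides its edges into *pieces*. The *star size* $s$ is the largest number of free variables in a piece. This adapts the quantified star size of Durand and Mengel [4]. If there are at least two free variables, then $2\le s\le r$.

**Theorem 4.2.** *For a fixed tree query of star size $s\ge2$, the number of distinct answers can be estimated within $\varepsilon$ in time $\tilde O((n+m)\varepsilon^{-2+2/s})$.*

**Proof.** Root the tree at a free variable. The top node of each piece is free, and every free variable other than the root is a non-top node of exactly one piece. We process the pieces in order of decreasing depth of their tops.

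We maintain a combination $F$, initially the query result $R$. Its members are defined by tree queries on the same tree, with further restrictions and fewer free variables. Between pieces, $F$ has $\tilde O(1)$ members.

Consider a piece with top $x$. For each of its other free variables $y$ in turn, choose a fresh sketch of size $k$. Estimate $\mathrm{val}(D_yF)$ by Lemma 2.4 with $b=1$ and $K=k^{s-1}$, add the estimate to a running total, and replace $F$ by $Z_yF$. After these steps, $F$ has $\tilde O(k^{s-1})$ members.

We next shorten $F$. Let $(c,P)$ be a member from before the piece was processed, and let $(cc_\sigma,P_\sigma)$ be the members it has produced. Let $P^\circ$ be $P$ with the variables $y$ quantified and no new restrictions. The piece, together with everything below its non-top nodes, now has $x$ as its only free variable. It meets the rest of the tree only at $x$. Therefore

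$$P_\sigma=\{u\in P^\circ:u_x\in U_\sigma\},$$

where $U_\sigma$ is the projection of $P_\sigma$ onto $x$. Compute these projections and the weights

$$W(a)=\sum_\sigma c_\sigma\mathbf 1(a\in U_\sigma),\qquad a\in[n].$$

Each $k^{s-1}W(a)$ is an integer of $O(\log n)$ bits. Let $U_{l,+}$ be the set of $a$ for which this integer is positive and has bit $l$ set. Define $U_{l,-}$ in the same way for the negative integers, using their absolute values. Replace the members $(cc_\sigma,P_\sigma)$ by the $O(\log n)$ members

$$\big(\pm c\,2^lk^{1-s},\ \{u\in P^\circ:u_x\in U_{l,\pm}\}\big).$$

Both lists have value $c\sum_{u\in P^\circ}W(u_x)$. The new list has mass $|c|\sum_{u\in P^\circ}|W(u_x)|$, which is at most the old mass. Doing this for every $(c,P)$ leaves $\tilde O(1)$ members.

After the last piece only the root is free. Compute $\mathrm{val}(F)$ exactly and add it to the total. Since $\mathrm{val}(F)=\mathrm{val}(Z_yF)+\mathrm{val}(D_yF)$ at every step, the only errors come from the $r-1$ uses of Lemma 2.4. At each use, $\mathbf E\|F\|\le(2L+1)^r|R|$ by Lemma 2.1.

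Take $\delta=1/(12r)$ and argue as in Theorem 2.1. With probability at least $3/4$, the total error is $\tilde O(k^{-s/2})|R|$. So some $k=\tilde O(\varepsilon^{-2/s})$ suffices, and $\tilde O(k^{s-1})$ projections are computed. □

In particular, if all variables are free, the time is $\tilde O((n+m)/\varepsilon)$ for every fixed arity. An example is the number of tuples $(x_1,\dots,x_r)$ in which each $x_{i+1}$ is reachable from $x_i$.

### 4.2. First-order queries and transitive closure

Lynch [12, Section 5] asked whether one application of transitive closure to a first-order formula can be estimated quickly on structures of bounded degree. He suggested combining an algorithm for graphs with Gaifman's theorem. For formulas with two free variables this works, and it extends to trees of such closures.

**Corollary 4.1.** *Consider a fixed tree query of star size $s\ge2$ in which each edge asserts a first-order formula $\phi(x,y)$, or the transitive closure of one. On $n$-element structures of bounded degree, its size can be estimated within $\varepsilon$ in time $\tilde O(n\varepsilon^{-2+2/s})$.*

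**Proof.** By Gaifman's theorem [7], there is $d$ such that, in a given structure, the truth of $\phi(a,a')$ depends only on the isomorphism type of the $d$-neighborhood of $(a,a')$. On structures of bounded degree it can be tested in constant time after linear preprocessing [12, Section 4.1]. If $a$ and $a'$ are at distance greater than $2d+1$, it depends only on their separate neighborhood types.

Color the elements greedily so that distinct elements within distance $4d+2$ receive different colors. Refine the colors by $d$-neighborhood type. There are boundedly many classes. For each element $a$ and class $\{v_1,\dots,v_p\}$, at most one $v_i$ is within distance $2d+1$ of $a$, and $\phi(a,\cdot)$ is constant on the others. So the elements of the class that satisfy $\phi(a,\cdot)$ are none, one, all but one, or all of them.

For each class, add vertices $y_i$ and $z_i$, with edges $y_i\to v_i$, $y_i\to y_{i-1}$, $z_i\to v_i$ and $z_i\to z_{i+1}$ wherever the indices exist. Through these vertices, at most two edges out of $a$ reach any subset of the four kinds. Label an edge $\mathsf o$ if it enters an original element, and $\mathsf a$ otherwise. On original elements, $\phi$ is then defined by the language $\mathsf a^*\mathsf o$, and its transitive closure by $(\mathsf a^*\mathsf o)^+$.

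Use separate labels and new vertices for each formula. The resulting graph has size $O(n)$ and is built in linear time. Restrict all variables to the original elements and apply Theorem 4.2. □

## 5. Future work

We have not tried to minimize the logarithmic factors, and they are large. It would be useful to know which of them are necessary, and whether a simpler form of Lemma 2.4 is practical.

The main question left open concerns algorithms that are not limited to projections. Theorem 3.1 does not exclude a running time such as $\tilde O(N\varepsilon^{-\gamma}+\varepsilon^{-2})$ for all acyclic queries, with one constant $\gamma<2$. Neither does the reduction from satisfiability in Section 3. It is also open whether star size can replace arity in Theorem 4.1 for a single query with atoms of arbitrary arity.
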